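\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\tE}{\widetilde{\mathbf E}}
\newcommand{\tP}{\widetilde{\mathbf P}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\e}{\mathbf e}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\ul}{\underline\ell}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
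\DeclareMathOperator{\Proj}{Proj}

\title{The exact level of $\delta$-optimality for consumption and investment in stochastic volatility markets with unknown parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consumption and investment with utility $x^\gamma$, $0<\gamma<1$, when the volatility is a bounded, nondegenerate function, with bounded derivative, of an independent Ornstein--Uhlenbeck factor. The drift parameters of the stock and of the factor are unknown and lie in a compact rectangle. The market is observed on $[0,T_0]$ and trading takes place on $[T_0,T]$. For fixed $T-T_0$, Berdjane and Pergamenshchikov constructed a $\delta$-optimal strategy with $\delta$ of order $T_0^{-\gamma/2}$. We give an explicit non-asymptotic level of order $T_0^{-1}$. For a positive interest rate we then find the smallest possible level as $T_0\to\infty$, with its exact constant and uniformly over all maturities $T>T_0$. One strategy attains it on compact subsets of the interior of the rectangle, and no adapted strategy improves on it throughout an open set. This strategy uses a likelihood penalized by a principal eigenvalue.
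\end{abstract}

\noindent\textbf{Key words.} Optimal consumption and investment, stochastic volatility, unknown drift, asymptotic minimax efficiency, Hamilton--Jacobi--Bellman equation, principal eigenvalue.

\smallskip
\noindent\textbf{AMS subject classifications.} 62C20, 62M05, 91G10, 93E20.

\section{Introduction}

This paper concerns the cost of not knowing the drift in Merton's consumption and investment problem \cite{Me} on a finite time interval. The utility is $x^\gamma$, $0<\gamma<1$. The volatility is a function of an Ornstein--Uhlenbeck factor whose noise is independent of that of the stock.

For known coefficients, factor models are treated by dynamic programming in \cite{Za,Ph} and, with consumption, in \cite{DK,BP13}. Berdjane and Pergamenshchikov \cite{BP} let the stock appreciation rate and the mean reversion rate of the factor be unknown. They estimate both on $[0,T_0]$ and trade on $[T_0,T]$ as if the estimates were exact. Their main result \cite[Theorems 8.2 and 8.6]{BP} bounds the expected loss of utility by an explicit level $\delta$, of order $T_0^{-\gamma/2}$ when $T-T_0$ is fixed. They give no lower bound, and we know of no later improvement for this model.

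For constant volatility and a Gaussian prior, the cost of an unknown drift is computed in \cite{Ro,LM}. It is well known that the loss of a control can decrease faster than the estimation error; see \cite{WBG} for minimax rates in discrete time. Local minimax values for an episodic problem with unknown control gain are studied in \cite{Ji}. Our problem is also related to the minimax R\'enyi redundancy of discrete sources \cite{YAV,BG}. None of these works gives the best level $\delta$ in the model of \cite{BP}.

We keep the model and the criterion of \cite{BP}, with parameters in a compact rectangle. Theorem \ref{th:A} gives an explicit level of order $T_0^{-1}$, valid for every $T_0>0$. Our main results, Theorems \ref{th:B} and \ref{th:C}, assume that the interest rate is positive or that the excess return is bounded away from zero. They identify a level $\delta^*$ that is attained, as $T_0\to\infty$, at interior parameter values and cannot be improved by a constant factor on any open set. The lower bound covers all strategies, including those that keep learning after $T_0$. Both bounds are uniform in the maturity $T$.

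When $T-T_0$ is comparable to $T_0$, a positive share of the optimal utility is necessarily lost, and we compute this share. In this regime it is strictly suboptimal to freeze the maximum likelihood estimate at $T_0$. Moreover, the path of the factor acts as additional information about the stock appreciation rate, although its law does not depend on that rate (Remark \ref{rem:frozen}).

Several tools come from earlier work. Our change of measure is the long-run myopic probability of Guasoni and Robertson \cite{GR}, and the associated eigenvalue is used for sensitivity analysis in \cite{PS}. Biasing a likelihood by the optimal long-run value is an idea of Kumar and Becker \cite{KB}. One-step estimators and local Gaussian priors belong to the H\'ajek--Le Cam theory; see \cite{IH,Ku}. Conditional laws reweighted by a multiplicative criterion are standard in risk-sensitive control \cite{BS}.

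Sections \ref{sec:model} and \ref{sec:HJB} describe the market and express the loss through the Hamilton--Jacobi--Bellman (HJB) equation. Section \ref{sec:def} defines $\delta^*$. Section \ref{sec:known} introduces the change of measure. Section \ref{sec:unknown} contains the estimators and the three theorems, and Section \ref{sec:ex} an example. Auxiliary results are proved in the appendix.

\section{Market model}\label{sec:model}

The market consists of a bond with interest rate $r\ge0$ and a stock $S$, with
\[
\mathrm dS_t=S_t\big(\mu\d t+\sigma(Y_t)\d W_t\big),\qquad
\mathrm dY_t=\alpha Y_t\d t+\beta\d U_t .
\]
Here $W$ and $U$ are independent Brownian motions, $\beta>0$, and $Y_0$ is nonrandom. The function $\sigma$ has a bounded derivative and $0<\sigma_1\le\sigma\le\sigma^*<\infty$. We put $\nu=\mu-r$. The only unknown quantity is
\[
p=(\nu,\alpha)^\top\in\Theta=[\nu_1,\nu_2]\times[\alpha_2,\alpha_1],
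\qquad \nu_1<\nu_2,\quad \alpha_2<\alpha_1<0 .
\]
We write $\P_p$ for the law of $(S,Y)$ and $(\cF_t)$ for the filtration generated by $(S,Y)$. We abbreviate
\[
n=T_0,\qquad \tau=T-T_0,\qquad q=\frac1{1-\gamma},\qquad v=\sigma^{-2}.
\]
The number $n$ need not be an integer. Note that $q=1+\gamma q$.

A strategy $\vartheta=(\pi_t,c_t)_{n\le t\le T}$ is a progressively measurable process with $c\ge0$ and $\int_n^T(\pi_t^2+c_t)\d t<\infty$ a.s. The set $\cV$ of strategies does not depend on $p$, because the laws $\P_p$ are equivalent on $\cF_T$. The wealth satisfies
\[
\mathrm dX_t=X_t\big(r+\pi_t\nu\sqrt{v(Y_t)}-c_t\big)\d t+X_t\pi_t\d W_t,\qquad X_n=x>0 .
\]
Set
\[
\cU(\vartheta)=\int_n^T(c_tX_t)^\gamma\d t+X_T^\gamma,\qquad
J_p(\vartheta)=\E_p\big(\cU(\vartheta)\mid\cF_n\big).
\]
Let $J_p^*$ be the optimal value of $J_p$ for known $p$, and let $V_p=\E_pJ^*_p$. As in \cite{BP}, a strategy is \emph{$\delta$-optimal} at $p$ if
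\[
\Delta_p(\vartheta):=\E_p|J_p(\vartheta)-J_p^*|=V_p-\E_p\,\cU(\vartheta)\le\delta .
\]

\section{Hamilton--Jacobi--Bellman equation}\label{sec:HJB}

Let $Q_p(y)=\gamma r+\gamma q\nu^2v(y)/2$, and let $Q_0$ and $Q_*$ be its infimum and supremum over $\Theta\times\mathbb R$. We use the constants
\[
L=\frac{\sup_{p,y}|Q_p'(y)|}{|\alpha_1|},\qquad
K_1=\frac{\gamma q\max(|\nu_1|,|\nu_2|)}{\sigma_1^2},\qquad
K_2=\frac{Q_*+1+\beta^2L^2/2}{|\alpha_1|}.
\]
In terms of the time to maturity $s$, the reduced HJB equation is
\begin{equation}\label{HJB}
\partial_sh=\frac{\beta^2}2\partial_y^2h+\alpha y\,\partial_yh+Q_ph+\frac1q h^{1-q},\qquad h(0,\cdot)=1 .
\end{equation}
We take the following facts from \cite[Propositions 5.3, 5.4 and Lemma A.2]{BP}. Equation \eqref{HJB} has a classical solution $h_p$ with $1\le h_p(s,y)\le(1+s)e^{Q_*s}$. Its derivative $\partial_yh_p$ is bounded for bounded $s$, and
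\begin{equation}\label{Duh}
h_p(s,\cdot)=P_s1+\frac1q\int_0^sP_{s-t}\big[h_p(t,\cdot)^{1-q}\big]\d t,
\end{equation}
where $P_s\chi(y)=\E_p\big(\chi(Y_s)\exp\int_0^sQ_p(Y_t)\d t\mid Y_0=y\big)$.

Put $w_p=\log h_p$. By \eqref{Duh}, $w_p(s,y)\ge Q_0s$. Lemma \ref{lem:w} shows that $w_p$ is continuously differentiable in $p$ and that
\begin{equation}\label{Lip}
|w_{p'}(s,y)-w_p(s,y)|\le s\big(K_1|\nu'-\nu|+K_2|\alpha'-\alpha|\big).
\end{equation}
The symbol $\nabla$ always denotes the gradient in $p$. The feedback rule for the parameter $p$ is
\begin{equation}\label{feedback}
\pi_t^*(p)=q\nu\sqrt{v(Y_t)},\qquad c_t^*(p)=h_p(T-t,Y_t)^{-q}\le e^{-qQ_0(T-t)},
\end{equation}
and $X^*$ is its wealth under $\P_p$. We often omit the argument $p$ and write $h_t=h_p(T-t,Y_t)$. The \emph{loss rate} of $\vartheta\in\cV$ is
\[
\ell_t(p)=\frac\gamma{2q}(\pi_t-\pi_t^*)^2+c_t^*\,\Phi(c_t/c_t^*),\qquad
\Phi(z)=1-\gamma+\gamma z-z^\gamma\ge0 .
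\]

\begin{proposition}\label{pr:loss}
For every $\vartheta\in\cV$ the process
\[
X_t^\gamma h_t+\int_n^t\big((c_sX_s)^\gamma+X_s^\gamma h_s\ell_s\big)\d s,\qquad n\le t\le T,
\]
is a nonnegative local martingale under $\P_p$. It is a martingale if $\vartheta$ is bounded. Consequently $J_p^*=x^\gamma h_p(\tau,Y_n)$, $\E_p(X_t^\gamma h_t\mid\cF_n)\le J^*_p$, and
\begin{equation}\label{loss}
J_p^*-J_p(\vartheta)\ge\E_p\Big(\int_n^TX_t^\gamma h_t\ell_t\d t\Bigm|\cF_n\Big),
\end{equation}
with equality for bounded $\vartheta$.
\end{proposition}

\begin{proof}
By It\^o's formula and \eqref{HJB}, the drift of $X_t^\gamma h_t+\int_n^t(c_sX_s)^\gamma\d s$ is $X_t^\gamma h_t$ times
\[
\gamma\pi\nu\sqrt v-\frac\gamma{2q}\pi^2-\frac{\gamma q}2\nu^2v
+\frac{c^\gamma}h-\gamma c-\frac{h^{-q}}q=-\ell .
\]
The martingale part is $\int X^\gamma(\gamma\pi h\d W+\beta\,\partial_yh\d U)$, which is square integrable for bounded $\vartheta$. The consequences follow because a nonnegative local martingale is a supermartingale, $h_T=1$, and $\ell=0$ for the rule \eqref{feedback}.
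\end{proof}

The number $\Phi(e^z)$ is the gap in Jensen's inequality for the exponential and a variable equal to $z$ with probability $\gamma$ and to $0$ otherwise. It therefore lies between $\gamma z^2\min(1,e^z)/(2q)$ and $\gamma z^2\max(1,e^z)/(2q)$. If at time $t$ the agent applies the rule for $p'\in\Theta$, then \eqref{Lip} and \eqref{feedback} give, with $s=T-t$,
\begin{equation}\label{quad}
\ell_t(p)\le\frac{\gamma q}2\Big(\frac{|\nu'-\nu|^2}{\sigma_1^2}
+s^2e^{-qQ_0s}\big(K_1|\nu'-\nu|+K_2|\alpha'-\alpha|\big)^2\Big).
\end{equation}

\section{Useful definitions}\label{sec:def}

From now on, except in Proposition \ref{pr:mle} and Theorem \ref{th:A}, we assume
\begin{equation}\label{pos}
Q_0>0,\qquad\text{that is,}\quad r>0\ \text{ or }\ 0\notin[\nu_1,\nu_2].
\end{equation}
The right side of \eqref{quad} is then at most $C|p'-p|^2$, and $\int_n^Tc_t^*\d t\le1/(qQ_0)$.

Let $\lambda(p)$ be the principal eigenvalue, and $\psi_p>0$ the corresponding eigenfunction, of
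\[
\frac{\beta^2}2\psi''+\alpha y\psi'+Q_p\psi=\lambda\psi .
\]
They are studied in Lemma \ref{lem:eig}, and $\psi_p$ is normalized as in Lemma \ref{lem:long}. Put $f_p=\psi_p'/\psi_p$. Let $m_p$ be the probability measure with density proportional to $\psi_p^2(y)e^{\alpha y^2/\beta^2}$, and let $m^0_\alpha=\mathcal N(0,\beta^2/(2|\alpha|))$. With $\e_1,\e_2$ the standard basis of $\mathbb R^2$, define
\[
a_p=m_p(v),\qquad g_p(y)=\beta\nabla f_p(y)+\frac y\beta\,\e_2,\qquad G_p=m_p(g_pg_p^\top),
\]
and
\begin{equation}\label{matrices}
I_p=\diag\Big(m_\alpha^0(v),\frac1{2|\alpha|}\Big),\qquad
H_p=qa_p\e_1\e_1^\top+G_p,\qquad
\Sigma_p(u)=(I_p+uH_p)^{-1}.
\end{equation}
These matrices are continuous in $p$, and $I_p$ is the Fisher information per unit time. Superscripts denote matrix entries.

Let $u_t=(t-n)/n$ and
\[
\mathbf K_t=\frac{\gamma q}2\Big(v(Y_t)\e_1\e_1^\top+c_t^*\,\big(\nabla w_p\nabla w_p^\top\big)(T-t,Y_t)\Big),\qquad
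k_t(p)=\frac1n\tr\big(\mathbf K_t\Sigma_p(u_t)\big).
\]
By \eqref{Lip} and \eqref{feedback}, $\mathbf K_t$ and $nk_t$ are bounded by a constant. Our level is
\begin{equation}\label{level}
\delta_p^*=V_p\big(1-e^{-\Gamma_p}\big),\qquad
\Gamma_p=\frac1{V_p}\,\E_p\int_n^T(X_t^*)^\gamma h_t\,k_t(p)\d t .
\end{equation}
For long maturities it will be described by
\begin{equation}\label{Ginf}
\Gamma_p^\infty(\kappa)=\frac{\gamma qa_p}2\int_0^\kappa\Sigma_p^{11}(u)\d u,\qquad 0<\kappa\le\infty .
\end{equation}
Since $\Sigma^{11}_p(u)\ge1/(I_p^{11}+uH_p^{11})$, we have $\Gamma_p^\infty(\infty)=\infty$.

\emph{Conventions.} Constants $C$ do not depend on $n,\tau,t,p,x$ or $\vartheta$. We prove uniform limits by considering arbitrary sequences $n\to\infty$ along which $\tau,t,p,\vartheta$ may vary, and we pass to subsequences freely. ``Every $L^j$'' means $1\le j<\infty$.

\section{Known parameters}\label{sec:known}

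Fix $p$. Below, $\cE_t(\cdot)$ is the stochastic exponential started at time $n$. By It\^o's formula,
\begin{align*}
D_t&:=\frac{\psi_p(Y_n)}{\E_p\psi_p(Y_n)}\,
\cE_t\Big(\gamma\!\int\pi^*\d W+\beta\!\int f_p(Y)\d U\Big)\\
&\phantom{:}=\Big(\frac{X_t^*}x\Big)^\gamma
e^{\gamma\int_n^tc_s^*\d s-\lambda(p)(t-n)}\frac{\psi_p(Y_t)}{\E_p\psi_p(Y_n)} .
\end{align*}
Since $|f_p|\le L$, this is a martingale, and $D_n\le Ce^{L|Y_n|}$. Define $\mathrm d\tP_p=D_T\d\P_p$. On $[n,T]$ the processes $\wt W=W-\gamma\int\pi^*\d t$ and $\wt U=U-\beta\int f_p(Y)\d t$ are independent $\tP_p$-Brownian motions, and
\[
\mathrm dY_t=\big(\alpha Y_t+\beta^2f_p(Y_t)\big)\d t+\beta\d\wt U_t .
\]
By Lemma \ref{lem:erg}, each exponential moment of $|Y_t|$ under $\tP_p$ is bounded by a constant. For any strategy, It\^o's formula also gives
\begin{equation}\label{ratio}
\frac{X_t}{X_t^*}=\cE_t\Big(\int(\pi-\pi^*)\d\wt W\Big)\exp\Big(-\int_n^t(c_s-c_s^*)\d s\Big).
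\end{equation}
Introduce the weights
\[
\Xi_t=\frac{(X_t^*)^\gamma h_t}{V_pD_t},\qquad
\Lambda_t=\frac{X_t^\gamma h_t}{V_pD_t}=\Xi_t\Big(\frac{X_t}{X_t^*}\Big)^\gamma .
\]
Then \eqref{level} and \eqref{loss} yield
\begin{equation}\label{tilted}
\Gamma_p=\int_n^T\tE_p(\Xi_tk_t)\d t,\qquad
\frac{\Delta_p(\vartheta)}{V_p}\ge\int_n^T\tE_p(\Lambda_t\ell_t)\d t,
\end{equation}
with equality for bounded $\vartheta$.

\begin{lemma}\label{lem:weights}
The following hold under $\tP_p$.
\begin{enumerate}
\item[(i)] $C^{-1}e^{-2L|Y_t|}\le\Xi_t\le Ce^{2L|Y_t|}$. If $T-t\to\infty$, then $\Xi_t\to1$ in every $L^j$. The process $\Xi$ is a supermartingale and $C^{-1}\le\tE_p\Xi_t\le1$.
\item[(ii)] For each $j\in(1,1/\gamma)$ we have $\tE_p\Lambda_t^j\le C$.
\item[(iii)] $\E_p\,\cU(\vartheta)/V_p\le\tE_p\Lambda_t+Ce^{-Q_0(T-t)}$. For bounded $\vartheta$ we also have
\[
\E_p\,\cU(\vartheta)/V_p\ge\tE_p\Lambda_t-\int_t^T\tE_p(\Lambda_s\ell_s)\d s .
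\]
\item[(iv)] If $\Delta_p(\vartheta)/V_p\to0$, then $\sup_t\tE_p|\Lambda_t-\Xi_t|^j\to0$ for $1\le j<1/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With the remainder $\varrho_p$ of Lemma \ref{lem:long},
\begin{equation}\label{Xi}
\Xi_t=\frac{\exp\big(\varrho_p(T-t,Y_t)-\gamma\int_n^tc_s^*\d s\big)}{\tE_p\exp\varrho_p(\tau,Y_n)} .
\end{equation}
That lemma and \eqref{feedback} give the bounds and the limit. Since $(c_t^*)^\gamma=c_t^*h_t$, Proposition \ref{pr:loss} shows that $\Xi_t\exp\int_n^tc_s^*\d s$ is a $\tP_p$-martingale with mean one. This gives the remaining claims.

(ii) By \eqref{ratio}, $\tE_p(X_t/X_t^*)\le C$. Apply (i) and H\"older's inequality.

(iii) Apply Proposition \ref{pr:loss} between $t$ and $T$. For the upper bound it remains to estimate the consumption before $t$. The same proposition with maturity $t$, and Lemma \ref{lem:long}, give
\[
\E_p\int_n^t(c_sX_s)^\gamma\d s\le x^\gamma\E_ph_p(t-n,Y_n)\le Cx^\gamma e^{\lambda(p)(t-n)} .
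\]
Finally, $V_p\ge C^{-1}x^\gamma e^{\lambda(p)\tau}$ and $\lambda(p)\ge Q_0$.

(iv) As $\Xi$ is a supermartingale, \eqref{tilted} implies
\[
\tE_p\Big(\Xi_T\int_n^T(X_t/X_t^*)^\gamma\ell_t\d t\Big)\le\Delta_p(\vartheta)/V_p\to0 .
\]
The variables $1/\Xi_T$ are tight, so the integral tends to zero in probability. Let $\theta$ be the first time at which $X/X^*=1/2$, truncated at $T$. Then $\int_n^\theta\ell_t\d t\to0$, and hence $\int_n^\theta(\pi_t-\pi_t^*)^2\d t\to0$, in probability. For every $\ve>0$ we have $|z-1|\le\ve+C_\ve\Phi(z)$ on $[0,\infty)$. Therefore $\int_n^\theta|c_t-c_t^*|\d t\to0$ as well. By \eqref{ratio}, $\sup_{t\le\theta}|\log(X_t/X_t^*)|\to0$ in probability. In particular $\tP_p(\theta=T)\to1$. The moment bounds in (i) and (ii) finish the proof.
\end{proof}

\begin{proposition}\label{pr:level}
We have $C^{-1}\log(1+\tau/n)\le\Gamma_p\le C\tau/n$. If $n\to\infty$, $p\to p_0$ and $\tau/n\to\kappa\in(0,\infty]$, then $\Gamma_p\to\Gamma^\infty_{p_0}(\kappa)$.
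\end{proposition}

\begin{proof}
We have $C^{-1}/(1+u_t)\le nk_t\le C$. The bounds, and the case $\kappa=\infty$, follow from \eqref{tilted} and Lemma \ref{lem:weights}(i). Let $\kappa<\infty$. The term of $\mathbf K_t$ containing $c^*_t$ contributes at most $Cn^{-1}\int_0^\infty s^2e^{-qQ_0s}\d s\to0$. For $t=n+nu$ with $0<u<\kappa$, Lemmas \ref{lem:weights}(i) and \ref{lem:erg} give $\tE_p(\Xi_tv(Y_t))\to a_{p_0}$. Dominated convergence in $u$ gives the result.
\end{proof}

\section{Unknown parameters}\label{sec:unknown}

\subsection{Estimation procedure}

Up to a factor that does not depend on $p$, the likelihood at time $t$ is $\cL_t(p)=\exp(p^\top R_t-\frac12p^\top N_tp)$, where
\[
R_t=\begin{pmatrix}\int_0^tv(Y_s)(\mathrm dS_s/S_s-r\d s)\\[1mm] \beta^{-2}\int_0^tY_s\d Y_s\end{pmatrix},\qquad
N_t=\int_0^t\diag\big(v(Y_s),\beta^{-2}Y_s^2\big)\d s .
\]
Let $\bar p=(\bar\nu,\bar\alpha)^\top=\Proj_\Theta(N_n^{-1}R_n)$ be the maximum likelihood estimate at time $n$. Put $y_*=(Y_0^2+\beta^2/(2|\alpha_1|))^{1/2}$. The accuracy of $\bar p$ can be bounded without a stopping rule.

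\begin{proposition}\label{pr:mle}
For all $n>0$ and $p\in\Theta$,
\[
\E_p|\bar\nu-\nu|^2\le\frac{(\sigma^*)^2}n,\qquad
\E_p|\bar\alpha-\alpha|^2\le\frac{25\,\alpha_2^2\,y_*^2}{\beta^2n}.
\]
Moreover, $\sqrt n(\bar p-p)$ is bounded in every $L^j(\P_p)$.
\end{proposition}

\begin{proof}
Given $Y$, the error in $\nu$ before projection is centered Gaussian with variance $1/N_n^{11}\le(\sigma^*)^2/n$. For $\alpha$, let $M=\int_0^nY_t\d U_t$. Then $|\bar\alpha-\alpha|\int_0^nY_t^2\d t\le\beta|M|$, and It\^o's formula gives
\[
\beta^2n=2|\alpha|\int_0^nY_t^2\d t+Y_n^2-Y_0^2-2\beta M .
\]
Multiply by $|\bar\alpha-\alpha|$. As $|\alpha|$ and $|\bar\alpha-\alpha|$ are at most $|\alpha_2|$, we obtain
\[
\beta^2n\,|\bar\alpha-\alpha|\le|\alpha_2|\big(4\beta|M|+Y_n^2\big).
\]
Now $\E_pM^2\le ny_*^2$ and $\E_pY_n^4\le3y_*^4$. With $z=y_*/(\beta\sqrt n)$, the $L^2$ norm of $\bar\alpha-\alpha$ is at most $|\alpha_2|\min(1,4z+\sqrt3z^2)\le5|\alpha_2|z$. Higher moments follow in the same way from the Burkholder--Davis--Gundy inequality.
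\end{proof}

After time $n$ we use the penalized log-likelihood $\log\cL_t(p)-(t-n)\lambda(p)$, whose gradient is
\[
Z_t(p)=R_t-N_tp-(t-n)\nabla\lambda(p).
\]
One scoring step from $\bar p$ gives our estimate and our strategy:
\begin{equation}\label{strategy}
\wh p_t=\Proj_\Theta\Big(\bar p+\frac1n\Sigma_{\bar p}(u_t)Z_t(\bar p)\Big),\qquad
\wh\vartheta_t=\big(\pi_t^*(\wh p_t),\,c_t^*(\wh p_t)\big).
\end{equation}
This strategy is bounded and depends only on the observations.

\begin{lemma}\label{lem:score}
Let $n\to\infty$ and $p\to p_0\in\operatorname{int}\Theta$, and let $t\in[n,T]$ be such that $u_t$ stays bounded. Write $Z_t=Z_t(p)$. Under $\tP_p$ the following hold.
\begin{enumerate}
\item[(i)] $N_t/n+u_t\nabla^2\lambda(p)-\Sigma_p(u_t)^{-1}\to0$ in every $L^j$.
\item[(ii)] $Z_t/\sqrt n$ is bounded in every $L^j$, and
\[
Z_t=Z_n+\e_1\int_n^t\sqrt{v(Y_s)}\d\wt W_s+\int_n^tg_p(Y_s)\d\wt U_s-\int_{Y_n}^{Y_t}\nabla f_p(y)\d y .
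\]
\item[(iii)] $\sqrt n(\wh p_t-p)-\Sigma_p(u_t)Z_t/\sqrt n\to0$ in every $L^j$.
\item[(iv)] Let $\zeta_0\sim\mathcal N(0,I_{p_0})$, let $F$ be continuous with at most quadratic growth, and let $|\chi_n(y)|\le Ce^{C|y|}$. Then
\[
\tE_p\big(\chi_n(Y_n)F(Z_n/\sqrt n)\big)-\tE_p\chi_n(Y_n)\;\E F(\zeta_0)\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The density $D_n$ is bounded in $L^2(\P_p)$. So for $\cF_n$-measurable variables, boundedness or convergence in every $L^j$ passes from $\P_p$ to $\tP_p$.

(i) Apply Lemma \ref{lem:erg} on $[0,n]$ with $f=0$, and on $[n,t]$ with $f=f_p$. This gives
\[
N_t/n-I_p-u_t\diag\big(a_p,\beta^{-2}m_p(y^2)\big)\to0 .
\]
(If $t-n$ stays bounded, the second interval is negligible.) Now use \eqref{Hess}.

(ii) The process $Z_t^0=R_t-N_tp=(\int_0^t\sqrt v\d W,\ \beta^{-1}\int_0^tY\d U)^\top$ is a $\P_p$-martingale with bracket $N_t$, and $Z_n=Z^0_n$. With the function $d_p$ of Lemma \ref{lem:eig},
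\[
\mathrm dZ_t=\e_1\sqrt{v(Y_t)}\d\wt W_t+\e_2\beta^{-1}Y_t\d\wt U_t+\big(d_p(Y_t)-\nabla\lambda(p)\big)\d t .
\]
It\^o's formula for $\int_0^{Y_t}\nabla f_p(y)\d y$ and equation \eqref{Poisson} give the decomposition. Since $\nabla f_p$ is bounded, the moment bounds follow from the Burkholder--Davis--Gundy inequality.

(iii) Before projection, $\sqrt n$ times the error of the estimate \eqref{strategy} equals
\[
\Sigma_{\bar p}(u_t)\frac{Z_t}{\sqrt n}
+\Big[\mathrm{Id}-\Sigma_{\bar p}(u_t)\Big(\frac{N_t}n+u_t\int_0^1\nabla^2\lambda\big(p+z(\bar p-p)\big)\d z\Big)\Big]\sqrt n(\bar p-p).
\]
The square bracket tends to zero in every $L^j$, by (i), Proposition \ref{pr:mle} and continuity in $p$. The projection does not increase the error, and it is inactive with probability tending to one.

(iv) Let $n'=n-\sqrt n$. Under $\P_p$ we have $(Z_n^0-Z^0_{n'})/\sqrt n\to0$ in every $L^j$, so $F(Z_n/\sqrt n)$ may be replaced by $F(Z^0_{n'}/\sqrt n)$. By the martingale central limit theorem and the moment bounds, $\E_pF(Z^0_{n'}/\sqrt n)\to\E F(\zeta_0)$. Finally, $D_n$ is a function of $Y_n$, so Lemma \ref{lem:erg} gives $\E_p(D_n\chi_n(Y_n)\mid\cF_{n'})-\tE_p\chi_n(Y_n)\to0$ in $L^2(\P_p)$.
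\end{proof}

\subsection{A non-asymptotic level}

We first consider strategies that freeze an estimate at time $n$. Condition \eqref{pos} is not needed here. Put
\[
K(\tau)=\int_0^\tau s^2e^{-qQ_0s}\d s\le\min\Big(\frac{\tau^3}3,\frac2{(qQ_0)^3}\Big).
\]

\begin{theorem}\label{th:A}
Let $\check p=(\check\nu,\check\alpha)^\top$ be any $\cF_n$-measurable estimate with values in $\Theta$, and let $\check\vartheta=(\pi^*(\check p),c^*(\check p))$. For all $0<T_0<T$ and $p\in\Theta$,
\begin{equation}\label{A1}
0\le1-\frac{J_p(\check\vartheta)}{J_p^*}\le\frac{\gamma q}2
\Big(\frac\tau{\sigma_1^2}|\check\nu-\nu|^2+K(\tau)\big(K_1|\check\nu-\nu|+K_2|\check\alpha-\alpha|\big)^2\Big).
\end{equation}
In particular, for $\check p=\bar p$,
\[
\E_p\Big(1-\frac{J_p(\check\vartheta)}{J_p^*}\Big)\le\frac{B(\tau)}{T_0},\qquad
\Delta_p(\check\vartheta)\le x^\gamma(1+\tau)e^{Q_*\tau}\,\frac{B(\tau)}{T_0},
\]
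where
\[
B(\tau)=\frac{\gamma q}2\Big(\frac{(\sigma^*)^2}{\sigma_1^2}\,\tau
+K(\tau)\Big(K_1\sigma^*+\frac{5K_2|\alpha_2|y_*}\beta\Big)^2\Big).
\]
\end{theorem}

\begin{proof}
The strategy is bounded, so \eqref{loss} is an equality. The bound \eqref{quad} with $p'=\check p$ is $\cF_n$-measurable, and $\E_p(X_t^\gamma h_t\mid\cF_n)\le J_p^*$. This proves \eqref{A1}. The other two bounds follow from Proposition \ref{pr:mle}, Minkowski's inequality and $J^*_p\le x^\gamma(1+\tau)e^{Q_*\tau}$.
\end{proof}

\begin{remark}
The estimates used in \cite{BP} have mean square error $O(1/T_0)$; see Lemma 8.5 and the proof of Proposition 8.1 there. So \eqref{A1} gives the order $T_0^{-1}$, in place of $T_0^{-\gamma/2}$, for the strategy of \cite{BP} as well, once its estimate of $\mu$ is projected onto the admissible interval.
\end{remark}

\subsection{Upper bound}

\begin{theorem}\label{th:B}
Assume \eqref{pos}. For every compact set $\mathcal K\subset\operatorname{int}\Theta$, the strategy \eqref{strategy} satisfies
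\[
\limsup_{T_0\to\infty}\ \sup_{T>T_0}\ \sup_{p\in\mathcal K}\ \frac{\Delta_p(\wh\vartheta)}{\delta_p^*}\le1 .
\]
\end{theorem}

\begin{proof}
Take a sequence with $n\to\infty$, $p\to p_0\in\mathcal K$ and $\tau/n\to\kappa\in[0,\infty]$. If $\kappa=\infty$, then $\delta_p^*/V_p\to1$ by Proposition \ref{pr:level}, and the bound $\Delta_p\le V_p$ suffices.

Let $\kappa<\infty$ and $\xi_t=\sqrt n(\wh p_t-p)$. By \eqref{quad}, $n\ell_t\le C|\xi_t|^2$. Lemmas \ref{lem:score} and \ref{lem:weights}(ii) then show that, uniformly in $t$,
\begin{equation}\label{crude}
n\ell_t\ \text{is bounded in every }L^j(\tP_p),\qquad \tE_p(\Lambda_t\ell_t)\le C/n .
\end{equation}

\emph{Case $\kappa=0$.} By \eqref{tilted} and \eqref{crude}, $\Delta_p/V_p\le C\tau/n\to0$. Hence Lemma \ref{lem:weights}(iv) gives $n\tE_p(|\Lambda_t-\Xi_t|\ell_t)\to0$.

Next, along any sequence $t\in[n,T]$,
\begin{equation}\label{expand}
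n\ell_t-\xi_t^\top\mathbf K_t\xi_t\to0\quad\text{in probability}.
\end{equation}
Indeed, the investment terms of the two expressions are equal. If $T-t$ stays bounded, the consumption terms agree in the limit because $w_p$ is continuously differentiable in $p$, $Y_t$ is tight, and $\Phi(e^z)\sim\gamma z^2/(2q)$ as $z\to0$. If $T-t\to\infty$, both consumption terms are at most $C(T-t)^2e^{-qQ_0(T-t)}|\xi_t|^2$.

By the moment bounds, \eqref{expand} holds in every $L^j$. Since $u_t\to0$, Lemma \ref{lem:score}(ii) and (iii) give $\xi_t-I_{p_0}^{-1}Z_n/\sqrt n\to0$ in every $L^j$. By \eqref{Xi} and the Markov property, $\tE_p(\Xi_t\mathbf K_t\mid\cF_n)$ is a function of $Y_n$ bounded by $Ce^{2L|Y_n|}$. Lemma \ref{lem:score}(iv) now yields
\[
n\tE_p(\Lambda_t\ell_t)=\tE_p\big(\Xi_t\tr(\mathbf K_tI_{p_0}^{-1})\big)+o(1)=n\tE_p(\Xi_tk_t)+o(1),
\]
uniformly in $t$. Integrating, we get $\Delta_p/V_p=\Gamma_p+o(\tau/n)$. By Proposition \ref{pr:level}, $\Delta_p/\delta_p^*\to1$.

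\emph{Case $0<\kappa<\infty$.} Let $t_1=T-\sqrt n$. By Lemma \ref{lem:weights}(iii) and \eqref{crude},
\begin{equation}\label{cut}
1-\Delta_p/V_p=\tE_p\Lambda_{t_1}+o(1).
\end{equation}
On $[0,\kappa]$ consider the orthogonal martingales
\[
M_u^n=\frac1{\sqrt n}\int_n^{(n+nu)\wedge t_1}\sqrt{v(Y_t)}\d\wt W_t,\qquad
\overline M_u^n=\frac1{\sqrt n}\int_n^{(n+nu)\wedge t_1}g_p(Y_t)\d\wt U_t,
\]
and put $b_u^n=\e_1^\top\Sigma_{p_0}(u)\big(Z_n/\sqrt n+\e_1M^n_u+\overline M^n_u\big)$.

We have $\Xi_{t_1}\to1$ and $u_{t_1}\to\kappa$. By \eqref{feedback}, both consumption rates have vanishing integrals over $[n,t_1]$. Also $\pi_t-\pi_t^*=q\sqrt{v(Y_t)/n}\;\e_1^\top\xi_t$. Therefore \eqref{ratio}, Lemma \ref{lem:score}(ii), (iii) and the It\^o isometry give
\[
\frac1\gamma\log\Lambda_{t_1}-\Big(q\int_0^\kappa b_u^n\d M_u^n-\frac{q^2}2\int_0^\kappa(b_u^n)^2\d\langle M^n\rangle_u\Big)\to0
\]
in probability.

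By Lemma \ref{lem:erg}, the brackets of $M^n$ and $\overline M^n$ tend to $ua_{p_0}$ and $uG_{p_0}$. The variable $Z_n/\sqrt n$ is measurable at $u=0$, and it tends in law to $\zeta_0$ by Lemma \ref{lem:score}(iv). The functional central limit theorem for martingales shows that $(Z_n/\sqrt n,M^n,\overline M^n)$ converges in law to the independent triple $(\zeta_0,M,\overline M)$ of Lemma \ref{lem:gauss}. The brackets of $M^n$ are uniformly bounded, so the stochastic integrals converge jointly \cite[Theorem 2.2]{KP}. By uniform integrability and Lemma \ref{lem:gauss},
\[
\tE_p\Lambda_{t_1}\to\exp\big(-\Gamma^\infty_{p_0}(\kappa)\big).
\]
Together with \eqref{cut} and Proposition \ref{pr:level}, this gives $\Delta_p/\delta_p^*\to1$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{th:C}
Assume \eqref{pos}. For every nonempty open set $\mathcal O\subset\operatorname{int}\Theta$,
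\[
\liminf_{T_0\to\infty}\ \inf_{T>T_0}\ \inf_{\vartheta\in\cV}\ \sup_{p\in\mathcal O}\ \frac{\Delta_p(\vartheta)}{\delta_p^*}\ge1 .
\]
\end{theorem}

\begin{proof}
Take any sequence of maturities and strategies with $n\to\infty$ and $\tau/n\to\kappa\in[0,\infty]$. Fix $p_0\in\mathcal O$ and $\ve>0$. Let $\Pi$ be the law of $p_0+z/\sqrt n$, where $z$ has density proportional to
\[
\exp\big(-\tfrac\ve2\,z^\top I_{p_0}z\big)\,\mathbf 1_{\{|z|\le n^{1/4}\}} .
\]
For large $n$ it is supported in $\mathcal O$, so
\begin{equation}\label{bayes}
\sup_{p\in\mathcal O}\frac{\Delta_p}{\delta_p^*}\ge
\frac{\int(\Delta_p/V_p)\d\Pi}{\int(1-e^{-\Gamma_p})\d\Pi}.
\end{equation}

Let $\rho_t$ be the random probability measure proportional to
\[
\cL_t(p)\,h_p(T-t,Y_t)\,V_p^{-1}\,\Pi(\mathrm dp).
\]
The minimum of $\int\ell_t(p)\rho_t(\mathrm dp)$ over the two numbers $\pi_t$ and $c_t$ is
\begin{equation}\label{ul}
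\ul_t=\frac{\gamma q}2v(Y_t)\Var_{\rho_t}(\nu)+\frac1q\Big(\rho_t(h_t^{-q})-\rho_t(h_t^{-1})^q\Big).
\end{equation}
This process is bounded and adapted. It depends neither on the strategy nor on the true parameter. For every $\cF_t$-measurable $A\ge0$ that does not depend on $p$,
\begin{equation}\label{key}
\int\tE_p\big(A\Lambda_t\ell_t(p)\big)\d\Pi\ge\int\tE_p\big(A\Lambda_t\ul_t\big)\d\Pi .
\end{equation}
To see this, note that $\Lambda_t\d\tP_p=X_t^\gamma h_p(T-t,Y_t)V_p^{-1}\cL_t(p)\cL_t(p_0)^{-1}\d\P_{p_0}$ on $\cF_t$, and integrate in $p$ first.

\emph{Case $\kappa=0$.} We may assume that $\Delta_p\le\delta_p^*$ on $\mathcal O$, since otherwise the supremum already exceeds one. Then $\Delta_p/V_p\le C\tau/n\to0$ uniformly on $\mathcal O$, so Lemma \ref{lem:weights}(iv) applies uniformly. Use \eqref{key} with $A=1$, Lemma \ref{lem:post} below, and H\"older's inequality with Lemma \ref{lem:weights}(ii). We obtain, uniformly in $t$,
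\[
\int\tE_p(\Lambda_t\ell_t)\d\Pi
\ge\frac1{1+\ve}\int\tE_p(\Lambda_tk_t)\d\Pi-o(1/n)
=\frac1{1+\ve}\int\tE_p(\Xi_tk_t)\d\Pi-o(1/n).
\]
By \eqref{tilted}, the numerator in \eqref{bayes} is at least $(1+\ve)^{-1}\int\Gamma_p\d\Pi-o(\tau/n)$. The denominator is at most $\int\Gamma_p\d\Pi$, and $\Gamma_p\ge\tau/(Cn)$. The lower limit of \eqref{bayes} is thus at least $1/(1+\ve)$. Let $\ve\downarrow0$.

\emph{Case $0<\kappa\le\infty$.} Fix $\kappa'\in(0,\kappa)$. Put $t_1=(1+\kappa')n$ and $A_t=\exp\int_n^t\ul_s\d s$. Apply the product rule to $A_tX_t^\gamma h_t$. Proposition \ref{pr:loss}, localization and Fatou's lemma give
\[
\tE_p(A_{t_1}\Lambda_{t_1})+\int_n^{t_1}\tE_p\big(A_t\Lambda_t\ell_t(p)\big)\d t
\le1+\int_n^{t_1}\tE_p(A_t\Lambda_t\ul_t)\d t .
\]
For fixed $n$ the right side is bounded in $p$. Integrating against $\Pi$ and using \eqref{key}, we get
\begin{equation}\label{super}
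\int\tE_p(A_{t_1}\Lambda_{t_1})\d\Pi\le1 .
\end{equation}
Under the joint law $\Pi(\mathrm dp)\,\tP_p$, Lemma \ref{lem:erg} gives
\[
\int_n^{t_1}k_t\d t\ge\frac{\gamma q}2\int_0^{\kappa'}v(Y_{n+nu})\Sigma_p^{11}(u)\d u\to\Gamma^\infty_{p_0}(\kappa')
\]
in probability. Let $b<\Gamma^\infty_{p_0}(\kappa')/(1+\ve)$. By Lemma \ref{lem:post}, the event $\{A_{t_1}<e^b\}$ has vanishing probability. The variables $\Lambda_{t_1}$ are uniformly integrable, so \eqref{super} implies $\int\tE_p\Lambda_{t_1}\d\Pi\le e^{-b}+o(1)$. Since $T-t_1\to\infty$, Lemma \ref{lem:weights}(iii) shows that the numerator in \eqref{bayes} has lower limit at least
\[
1-\exp\big(-\Gamma^\infty_{p_0}(\kappa')/(1+\ve)\big).
\]
The denominator tends to $1-\exp(-\Gamma_{p_0}^\infty(\kappa))$ by Proposition \ref{pr:level}. Let $\ve\downarrow0$ and $\kappa'\uparrow\kappa$.
\end{proof}

\begin{lemma}\label{lem:post}
In the notation above, for all finite $j\ge1$ and $\kappa'>0$,
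\[
\sup_{t\in[n,T],\ u_t\le\kappa'}\ \int\tE_p\Big[n\Big(\frac{k_t(p)}{1+\ve}-\ul_t\Big)^+\Big]^j\,\Pi(\mathrm dp)\to0 .
\]
\end{lemma}

\begin{proof}
The expression in square brackets is bounded by a constant. By dominated convergence, it suffices to show that it tends to zero in $\tP_p$-probability when $p=p_0+z_0/\sqrt n$ with $z_0$ fixed, along any sequence of times $t$ in the stated range.

Write $p'=p_0+z/\sqrt n$. On the ball $|z|\le n^{1/4}$, the log-density of $z$ under $\rho_t$ is, up to a term free of $z$,
\begin{align*}
-\tfrac\ve2z^\top I_{p_0}z&+\big[\log\cL_t(p')-(t-n)\lambda(p')\big]\\
&+\big[w_{p'}(T-t,Y_t)-(T-t)\lambda(p')-\log\big(e^{-\tau\lambda(p')}V_{p'}\big)\big].
\end{align*}
By Lemma \ref{lem:long} and the tightness of $Y_t$, the oscillation of the second bracket over the ball is $o_P(1)$. By Lemma \ref{lem:score}, the gradient in $z$ of the first bracket at $z_0$ is tight, and its Hessian is $-(I_{p_0}+u_tH_{p_0})+o_P(1)$ uniformly on the ball. The density is therefore proportional to
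\[
\exp\Big(\zeta^\top z-\tfrac12z^\top\Sigma_\ve^{-1}z+o_P(1)(1+|z|^2)\Big)\mathbf 1_{\{|z|\le n^{1/4}\}},
\]
where $\zeta$ is tight, the $o_P(1)$ is uniform in $z$, and
\[
\Sigma_\ve=\big((1+\ve)I_{p_0}+u_tH_{p_0}\big)^{-1}\ge\frac{\Sigma_{p_0}(u_t)}{1+\ve}.
\]
By dominated convergence, $\rho_t(|z|^2)$ is tight and the covariance matrix of $z$ under $\rho_t$ is $\Sigma_\ve+o_P(1)$. In particular $n\Var_{\rho_t}(\nu)=\Sigma_\ve^{11}+o_P(1)$. This settles the first term of \eqref{ul}.

The second term of \eqref{ul} is nonnegative. If $T-t\to\infty$, the consumption term of $nk_t$ tends to zero and we are done. If $T-t$ stays bounded, then uniformly on the ball
\[
h_{p'}^{-1}=h_p^{-1}\Big(1-\frac{\nabla w_p^\top(z-z_0)+o_P(1)|z-z_0|}{\sqrt n}\Big),
\]
all functions being evaluated at $(T-t,Y_t)$. By Taylor's formula for the power $q$, the second term of \eqref{ul} multiplied by $n$ equals
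\[
\frac{q-1}2\,h_p^{2-q}\big(1+o_P(1)\big)\,n\Var_{\rho_t}(h_t^{-1})
=\frac{\gamma q}2\,c_t^*\,\nabla w_p^\top\Sigma_\ve\nabla w_p+o_P(1).
\]
Comparison with the definition of $k_t$ finishes the proof.
\end{proof}

The two theorems give the minimax values in the usual sense. For fixed $\tau$, let
\[
\mathcal C_p(\tau)=\frac{\gamma q}2\,\E_p^{\rm st}\int_n^T(X_t^*)^\gamma h_t
\Big(\frac{v(Y_t)+c_t^*(\partial_\nu w_p)^2}{m_\alpha^0(v)}+2|\alpha|\,c_t^*(\partial_\alpha w_p)^2\Big)\d t .
\]
Here the derivatives are taken at $(T-t,Y_t)$, and under $\E_p^{\rm st}$ the variable $Y_n$ has law $m^0_\alpha$. This number does not depend on $n$.

\begin{corollary}\label{cor}
Assume \eqref{pos}. Let $\mathcal K\subset\operatorname{int}\Theta$ be a closed rectangle with nonempty interior, and let $T_0\to\infty$.
\begin{enumerate}
\item[(i)] If $T-T_0=\tau$ is fixed, then
\[
T_0\inf_{\vartheta\in\cV}\sup_{p\in\mathcal K}\Delta_p(\vartheta)\to\max_{p\in\mathcal K}\mathcal C_p(\tau)>0 .
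\]
\item[(ii)] If $(T-T_0)/T_0\to\kappa\in(0,\infty)$, then
\[
\sup_{\vartheta\in\cV}\inf_{p\in\mathcal K}\frac{\E_p\,\cU(\vartheta)}{V_p}\to\min_{p\in\mathcal K}e^{-\Gamma_p^\infty(\kappa)} .
\]
\end{enumerate}
The strategy \eqref{strategy} attains both limits.
\end{corollary}

\begin{proof}
We have $\E_p((X^*_t)^\gamma\mid Y)=x^\gamma\exp\int_n^t(Q_p(Y_s)-\gamma c_s^*)\d s$. So, given $Y_n=y$, the integral in $\mathcal C_p(\tau)$ has an expectation that is bounded and continuous in $(p,y)$. In case (i), the law of $Y_n$ tends to $m^0_\alpha$ and $\Sigma_p(u_t)\to I_p^{-1}$. Hence $n\delta_p^*\to\mathcal C_p(\tau)$ uniformly in $p$. In case (ii), $\delta_p^*/V_p\to1-e^{-\Gamma_p^\infty(\kappa)}$ uniformly by Proposition \ref{pr:level}. Both limits are continuous in $p$. Apply Theorem \ref{th:B} on $\mathcal K$, and Theorem \ref{th:C} on small open subsets of $\mathcal K$ near an extremal point.
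\end{proof}

\begin{remark}\label{rem:frozen}
Let $\tau/n\to\kappa\in(0,\infty)$ and $p\in\operatorname{int}\Theta$. The second case in the proof of Theorem \ref{th:B} also applies to the strategy that freezes $\bar p$. The limiting integrand is then the constant $\e_1^\top\zeta_0/I_p^{11}$, and a Gaussian integration shows that the share of $V_p$ retained tends to $(1+\gamma qa_p\kappa/I_p^{11})^{-1/2}$. This is strictly suboptimal, because
\[
e^{-\Gamma_p^\infty(\kappa)}\ge\Big(1+\frac{qa_p\kappa}{I_p^{11}}\Big)^{-\gamma/2}>\Big(1+\frac{\gamma qa_p\kappa}{I_p^{11}}\Big)^{-1/2}.
\]
The middle expression is obtained by dropping $G_p$ from \eqref{matrices}. The first inequality is strict exactly when $G_p^{11}>0$. By \eqref{Poisson}, this means that $\nu\ne0$ and $\sigma$ is not constant. The matrix $G_p$ is the Fisher information of $Y$ per unit time under $\tP_p$. Thus the factor helps because the paths that carry the expected utility depend on $\nu$, even though the law of $Y$ under $\P_p$ does not.
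\end{remark}

\begin{remark}
If $\tau/n\to\infty$, the theorems say that the minimax relative loss tends to one. They do not give the rate at which the retained share tends to zero.
\end{remark}

\section{Example}\label{sec:ex}

Let $\sigma$ be constant and $r>0$. Then $f_p=0$, $\lambda(p)=\gamma r+\gamma q\nu^2/(2\sigma^2)$ and $a_p=I_p^{11}=\sigma^{-2}$. The first coordinate of the estimate \eqref{strategy} is
\[
\wh\nu_t=\Proj_{[\nu_1,\nu_2]}\frac{\int_0^t(\mathrm dS_s/S_s-r\d s)}{T_0+q(t-T_0)} .
\]
Trading time enters the denominator with weight $q$. So for $\nu\neq0$ and $t-T_0$ comparable to $T_0$, the estimate is consistent under $\tP_p$ but not under $\P_p$.

The best share of the optimal utility is $(1+q\kappa)^{-\gamma/2}$, while the frozen estimate retains $(1+\gamma q\kappa)^{-1/2}$. For $\gamma=3/4$, the value used in the simulations of \cite{BP}, these shares are about $0.547$ and $0.500$ at $\kappa=1$. At $\kappa=10$ they are about $0.248$ and $0.180$.

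\appendix
\section{Auxiliary results}

\subsection{Properties of the process $\eta$}

Let $\alpha\in[\alpha_2,\alpha_1]$, and let $f$ be locally Lipschitz with $|f|\le L$. Consider
\begin{equation}\label{eta}
\mathrm d\eta_s=\big(\alpha\eta_s+\beta^2f(\eta_s)\big)\d s+\beta\d B_s,
\end{equation}
where $B$ is a Brownian motion. Its invariant law $m$ has density proportional to $\exp(\alpha y^2/\beta^2+2\int_0^yf)$.

\begin{lemma}\label{lem:erg}
For every $j$ we have $\E(e^{j|\eta_s|}\mid\eta_0)\le C_je^{j|\eta_0|}$. Suppose that $|\chi(y)|\le Ce^{C|y|}$ and that $\E e^{j|\eta_0|}\le C_j$ for all $j$. Then, as $s\to\infty$,
\[
\E\big(\chi(\eta_s)\mid\eta_0\big)-m(\chi)\to0,\qquad
\frac1s\int_0^s\chi(\eta_t)\d t-m(\chi)\to0
\]
in every $L^j$, uniformly in $\alpha$, $f$, $\chi$ and the initial law.
\end{lemma}

\begin{proof}
The variable $\eta_s$ differs from $e^{\alpha s}\eta_0+\beta\int_0^se^{\alpha(s-t)}\d B_t$ by at most $\beta^2L/|\alpha_1|$. This gives the moment bound.

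Run two independent copies of \eqref{eta}, one of them stationary, until they meet. Until then their distance is dominated by a linear diffusion with drift $\alpha_1z+2\beta^2L$ and volatility $\sqrt2\beta$. This diffusion hits zero a.s., and its coefficients do not depend on $\alpha$ or $f$. Hence the law of $\eta_s$ tends to $m$ in total variation, uniformly in $\alpha$, $f$ and bounded starting points. The moment bound now gives the first limit. By the Markov property, the mixed second moments of $\chi(\eta_t)-m(\chi)$ at two times tend to zero uniformly as the lag grows. This gives the second limit in $L^2$, and the moment bound extends it to every $L^j$.
\end{proof}

\subsection{Bounds for $h$}

The next lemma does not use \eqref{pos}.

\begin{lemma}\label{lem:w}
We have $|\partial_yw_p|\le L$ and $|y\,\partial_yw_p|\le K_2$, and \eqref{Lip} holds. The gradient $\nabla w_p(s,y)$ exists and is continuous in $(p,s,y)$.
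\end{lemma}

\begin{proof}
The function $w=w_p$ solves
\begin{equation}\label{weq}
\partial_sw=\frac{\beta^2}2\big(\partial_y^2w+(\partial_yw)^2\big)+\alpha y\,\partial_yw+Q_p+\frac1qe^{-qw}.
\end{equation}
Suppose that $\wt w$ solves \eqref{weq} with an additional bounded term $\varpi(s,y)$ on the right, and that $\wt w$ and $\partial_y\wt w$ are bounded for bounded $s$. The difference $\wt w-w$ solves a linear equation, and the Feynman--Kac formula gives
\begin{equation}\label{FK}
(\wt w-w)(s,y)=\E\Big(e^{-\int_0^s\omega}\,(\wt w-w)(0,\eta_s)+\int_0^se^{-\int_0^t\omega}\,\varpi(s-t,\eta_t)\d t\Big).
\end{equation}
Here $\eta$ solves \eqref{eta} from $y$ with $f=\frac12\partial_y(w+\wt w)$, and $\omega_t=\int_0^1e^{-q(w+z(\wt w-w))}\d z\ge0$. Both coefficients are evaluated at $(s-t,\eta_t)$. We apply \eqref{FK} several times.

First fix $s_0$ and take $\wt w(s,y)=w(s,y+\ve e^{\alpha(s_0-s)})$ with $\ve>0$. Then $|\varpi|\le\ve\sup|Q_p'|\,e^{\alpha(s_0-s)}$, so $|w(s_0,y+\ve)-w(s_0,y)|\le L\ve$.

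The choice $\wt w=0$ gives $0\le w(\ve,\cdot)\le(Q_*+1)\ve$. The choice $\wt w=w(\cdot+\ve,\cdot)$ then gives $0\le\partial_sw\le Q_*+1$. By \eqref{weq}, the function $F=\frac{\beta^2}2\partial_y^2w+\alpha y\,\partial_yw$ satisfies $|F|\le|\alpha_1|K_2$. Since $\partial_yw$ is bounded, for $y>0$ we get
\[
|\partial_yw(s,y)|=\frac2{\beta^2}e^{|\alpha|y^2/\beta^2}\Big|\int_y^\infty e^{-|\alpha|z^2/\beta^2}F(s,z)\d z\Big|\le\frac{K_2}y .
\]
The case $y<0$ is symmetric. It also follows that $\partial_y^2w$ is uniformly bounded.

Finally take $\wt w=w_{p'}$. Then
\[
\varpi=(\nu'-\nu)\,\frac{\gamma q}2(\nu+\nu')v+(\alpha'-\alpha)\,y\,\partial_yw_{p'},
\]
and \eqref{Lip} follows. Thus $w$ is continuous in $(p,s,y)$. So is $\partial_yw$, because $\partial_y^2w$ is bounded. Formula \eqref{FK} now reads $w_{p'}-w_p=(p'-p)^\top\mathbf s(p,p',s,y)$. By Girsanov's theorem, the vector $\mathbf s$ is an expectation over an Ornstein--Uhlenbeck process driven by a fixed Brownian motion, and all coefficients in it are bounded and continuous. Hence $\mathbf s$ is continuous, and $\nabla w_p(s,y)=\mathbf s(p,p,s,y)$.
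\end{proof}

\subsection{Properties of $\lambda$ and $\psi$}

In $L^2(m_\alpha^0)$, the generator of $P_s$ is self-adjoint with compact resolvent, and $P_s$ improves positivity. Its largest eigenvalue $\lambda(p)\in[Q_0,Q_*]$ is therefore simple and has a positive eigenfunction $\psi_p\in C^2$; see \cite[Section XIII.12]{RS}.

\begin{lemma}\label{lem:eig}
We have $|f_p|\le L$. The gradient $\nabla f_p(y)$ is bounded and continuous in $(p,y)$, and $\lambda\in C^2(\Theta)$. With $d_p(y)=(\gamma q\nu v(y),\,yf_p(y))^\top$,
\begin{gather}
\nabla\lambda(p)=m_p(d_p),\qquad
\frac{\beta^2}2\partial_y\nabla f_p+(\alpha y+\beta^2f_p)\nabla f_p=\nabla\lambda(p)-d_p,\label{Poisson}\\
\diag\big(a_p,\beta^{-2}m_p(y^2)\big)+\nabla^2\lambda(p)=H_p .\label{Hess}
\end{gather}
\end{lemma}

\begin{proof}
Two Ornstein--Uhlenbeck paths with the same noise, started at $y$ and $y'$, are at distance $|y-y'|e^{\alpha t}$. So $\log P_s1$ is $L$-Lipschitz. As $e^{-\lambda s}P_s1$ tends in $L^2$ to a positive multiple of $\psi_p$, we get $|f_p|\le L$.

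The function $f_p$ solves $\frac{\beta^2}2(f_p'+f_p^2)+\alpha yf_p+Q_p=\lambda(p)$. Put $\phi=f_{p'}-f_p$ and $\varpi=Q_{p'}-Q_p+(\alpha'-\alpha)yf_{p'}$. Subtraction gives
\begin{equation}\label{diff}
\frac{\beta^2}2\phi'+\Big(\alpha y+\frac{\beta^2}2(f_p+f_{p'})\Big)\phi=\lambda(p')-\lambda(p)-\varpi .
\end{equation}
Let $\mathfrak m$ be the probability density proportional to $\psi_p\psi_{p'}e^{\alpha y^2/\beta^2}$. The left side of \eqref{diff} equals $\beta^2(\mathfrak m\phi)'/(2\mathfrak m)$, and $\mathfrak m\phi$ vanishes at infinity. Hence
\begin{equation}\label{sol}
\lambda(p')-\lambda(p)=\mathfrak m(\varpi),\qquad
\phi(y)=\frac2{\beta^2\mathfrak m(y)}\int_y^\infty\big(\varpi(z)-\mathfrak m(\varpi)\big)\mathfrak m(z)\d z .
\end{equation}
For $z\ge y\ge0$ we have $\mathfrak m(z)/\mathfrak m(y)\le\exp(\alpha(z^2-y^2)/\beta^2+2L(z-y))$. Therefore $\int_y^\infty(1+z)\mathfrak m(z)\d z\le C\mathfrak m(y)$. For $y<0$ we use the integral over $(-\infty,y]$ instead, the total integral in \eqref{sol} being zero. Since $|\varpi(z)|\le C|p'-p|(1+|z|)$, this yields $|\phi|\le C|p'-p|$.

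Divide \eqref{sol} by $|p'-p|$ and let $p'\to p$. Dominated convergence gives $\nabla\lambda=m_p(d_p)$ and, writing $m_p$ also for the density,
\[
\nabla f_p(y)=\frac2{\beta^2m_p(y)}\int_y^\infty\big(d_p(z)-\nabla\lambda(p)\big)m_p(z)\d z .
\]
This function is bounded and continuous, and it satisfies \eqref{Poisson}. We may now differentiate $m_p(d_p)$ under the integral sign, so $\lambda\in C^2$.

Finally, integrate \eqref{diff} against $m_p$. Because $m_p\big(\frac{\beta^2}2\phi'+(\alpha y+\beta^2f_p)\phi\big)=0$, we obtain
\begin{multline*}
\lambda(p')-\lambda(p)-(p'-p)^\top\nabla\lambda(p)\\
=\frac{\gamma qa_p}2(\nu'-\nu)^2+\frac12m_p\Big(\big(\beta\phi+(\alpha'-\alpha)y/\beta\big)^2\Big)-\frac{m_p(y^2)}{2\beta^2}(\alpha'-\alpha)^2 .
\end{multline*}
Comparing the second order terms and using $1+\gamma q=q$ gives \eqref{Hess}.
\end{proof}

\begin{lemma}\label{lem:long}
Under \eqref{pos}, $\psi_p$ can be normalized so that $|\log\psi_p(0)|\le C$ and the remainder
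\[
\varrho_p(s,y)=w_p(s,y)-\lambda(p)s-\log\psi_p(y)
\]
satisfies $|\varrho_p(s,y)|\le C+2L|y|$ and tends to zero as $s\to\infty$, uniformly in $p$ and bounded $y$. Moreover, the functions
\[
p\mapsto w_p(s,y)-\lambda(p)s\quad(s\ge0,\ y\text{ bounded}),\qquad
p\mapsto\log\big(e^{-\tau\lambda(p)}V_p\big)\quad(n,\tau>0)
\]
are equicontinuous.
\end{lemma}

\begin{proof}
Start with the eigenfunction $\psi$ for which $\psi(0)=1$. Let $\eta$ solve \eqref{eta} from $y$ with $f=f_p$. Girsanov's theorem gives $e^{-\lambda s}P_s\chi(y)=\psi(y)\E(\chi/\psi)(\eta_s)$. So \eqref{Duh} becomes
\[
\frac{e^{-\lambda s}h_p(s,y)}{\psi(y)}=\E\frac1{\psi(\eta_s)}
+\frac1q\int_0^se^{-\lambda t}\,\E\frac{h_p(t,\eta_{s-t})^{1-q}}{\psi(\eta_{s-t})}\d t .
\]
Here $h_p^{1-q}\le1$, $|\log\psi(y)|\le L|y|$ and $\lambda\ge Q_0>0$. At $y=0$ the right side therefore lies in $[C^{-1},C]$. By Lemma \ref{lem:erg} and dominated convergence, it tends to a limit independent of $y$, uniformly in $p$ and bounded $y$. Multiply $\psi$ by this limit. The claims on $\varrho_p$ follow, since $\varrho_p$ is $2L$-Lipschitz in $y$.

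The first family is equicontinuous for bounded $s$ by \eqref{Lip}, and the uniform convergence extends this to all $s$. For the second family, write
\[
e^{-\tau\lambda(p)}V_p=x^\gamma\,\E_p\exp\big(w_p(\tau,Y_n)-\lambda(p)\tau\big).
\]
The exponent is $L$-Lipschitz in $Y_n$ and is bounded at $Y_n=0$. The variable $Y_n$ is Gaussian, and its mean and standard deviation are bounded and equicontinuous in $\alpha$. The claim thus follows from the equicontinuity of the first family.
\end{proof}

\subsection{A Gaussian identity}

We fix the parameter and omit it from the notation.

\begin{lemma}\label{lem:gauss}
Let $\zeta_0\sim\mathcal N(0,I)$. Let $M$ and $\overline M$ be Brownian motions in $\mathbb R$ and $\mathbb R^2$, with covariances $ua$ and $uG$ at time $u$. Assume that the three are independent. Put $\zeta_u=\zeta_0+\e_1M_u+\overline M_u$, $b(u,z)=\e_1^\top\Sigma(u)z$ and
\[
\cE_u=\exp\Big(q\int_0^ub(t,\zeta_t)\d M_t-\frac{q^2a}2\int_0^ub(t,\zeta_t)^2\d t\Big).
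\]
Then $\E\,\cE_\kappa^\gamma=e^{-\Gamma^\infty(\kappa)}$ for $0<\kappa<\infty$.
\end{lemma}

\begin{proof}
Let $k=\gamma qa$ and $\mathbf C=a\e_1\e_1^\top+G$, so that $H=\mathbf C+k\e_1\e_1^\top$. Consider the equation
\[
\partial_uF+\tfrac12\tr(\mathbf C\,\partial_z^2F)+kb\,\partial_{z_1}F-\tfrac k2b^2F=0,\qquad F(\kappa,\cdot)=1 .
\]
It is solved by $F(u,z)=\exp\big(-\frac12z^\top\Psi_uz-\frac12\int_u^\kappa\tr(\mathbf C\Psi_t)\d t\big)$, where
\[
-\dot\Psi=k\big(\Sigma\e_1\e_1^\top\Psi+\Psi\e_1\e_1^\top\Sigma\big)-\Psi\mathbf C\Psi+k\,\Sigma\e_1\e_1^\top\Sigma,\qquad\Psi_\kappa=0 .
\]
This is the Riccati equation of a linear regulator with nonnegative costs. It has a nonnegative definite solution on all of $[0,\kappa]$; see \cite[Chapter IV]{FR}. Hence $0<F\le1$.

By It\^o's formula, $\cE_u^\gamma F(u,\zeta_u)$ is a local martingale. Its stopped values are bounded in $L^{1/\gamma}$, so it is a martingale. Thus $\E\,\cE_\kappa^\gamma=\E F(0,\zeta_0)$.

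Let $\varphi(u,\cdot)$ be the density of $\mathcal N(0,I+uH)$. Then
\[
\partial_u\varphi=\tfrac12\tr(H\partial_z^2\varphi),\qquad
\partial_{z_1}\varphi=-b\varphi,\qquad
\partial_{z_1}^2\varphi=(b^2-\Sigma^{11})\varphi .
\]
Integration by parts gives
\[
\frac{\mathrm d}{\mathrm du}\int F\varphi\d z
=\int F\Big(\frac k2\partial_{z_1}^2\varphi+k\,\partial_{z_1}(b\varphi)+\frac k2b^2\varphi\Big)\d z
=\frac k2\Sigma^{11}(u)\int F\varphi\d z .
\]
The integral $\int F\varphi\d z$ equals $1$ at $u=\kappa$ and $\E F(0,\zeta_0)$ at $u=0$. In view of \eqref{Ginf}, this proves the lemma.
\end{proof}

\end{document}
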